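# Trust a Few, Randomize the Rest: Optimal Query Release in the Hybrid Model of Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hybrid model of differential privacy, $m$ people give their records to a trusted curator and $n$ others randomize their records locally. We ask how accurately the two groups can jointly estimate a finite family of statistical queries, with error measured on the worst query. When $m\ge\sqrt n$, we determine the minimax risk of every family up to polylogarithmic factors. It is an explicit function of the subdeterminants of the query matrix. One round of local reports attains it, and no amount of interaction improves it. For curators of every size and constant privacy parameter, we also characterize the risk of one-round protocols, through a factorization norm. For halfplanes the risk is $(mn)^{-1/4}$ up to logarithms when $\sqrt n\le m\le n$. Inside this range it is polynomially smaller than what either group achieves alone.

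## 1. Introduction

Differential privacy is usually deployed in one of two ways. A trusted curator can collect raw records and add a little noise, or each user can randomize her own record at a much higher cost in accuracy. The hybrid model of Avent et al. (2017) has both: a small group trusts the curator and everyone else reports locally.

The basic question is what the groups gain by working together. For a single mean they gain only a constant factor. Large gains have been shown for specially constructed tasks. To our knowledge, the question has remained open for query release, the task of estimating many expectations at once. This task covers histograms, range counting and the evaluation of all hypotheses in a learning problem. The general guarantee available so far comes from using whichever group is better alone.

We answer the question for every family of queries. The groups turn out to be accurate at different scales. The users are numerous, so they can measure a few features very precisely. The curator can measure everything else, with an error that shrinks with the variance left unexplained by those features. An optimal protocol has the curator choose the features privately and then assigns one part of each query to each group.

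### 1.1. Contributions

Let $\Delta(s)$ be the largest value of $|\det B|^{1/i}$ over the $i\times i$ submatrices $B$ of the query matrix with $i\le s$.

1. For $m\ge\sqrt n$, the minimax risk is, up to polylogarithmic factors,
$$
\Psi=\frac{\Delta(J)}{\sqrt{Jm}}+\frac{\Delta(\varepsilon m)}{\varepsilon m},\qquad J=\max\Big\{1,\frac{\varepsilon^2n}{m}\Big\}. \tag{1}
$$
The upper bound uses one round of local reports. The lower bound holds for fully interactive protocols.

2. For all group sizes and constant $\varepsilon$, we characterize the risk of one-round protocols by the factorization quantity $\Phi$ of Section 2.1.

3. For halfspaces in $\mathbb R^d$, $\varepsilon=1$ and $\sqrt n\le m\le n$, the risk is $\widetilde\Theta\big(m^{-(d-1)/(2d)}n^{-1/(2d)}\big)$. So a standard estimation problem exhibits a polynomial gain over both groups.

### 1.2. Related work

Avent, Dubey and Korolova (2020) obtain constant-factor gains for a scalar mean in the hybrid model. Beimel et al. (2020) show that the combination gives essentially no advantage in simple hypothesis testing, and construct tasks that need both groups. With public records in place of a curator, Lowy et al. (2024) find no improvement in order for worst-case Euclidean mean estimation.

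Each model is better understood on its own. Edmonds, Nikolov and Ullman (2020) characterize non-interactive local query release by an approximate factorization norm, which $\Phi$ extends. In the central model, private multiplicative weights answers any bounded family with error $\widetilde O(1/\sqrt{\varepsilon m})$ (Hardt and Rothblum, 2010). Muthukrishnan and Nikolov (2012) relate the error of a given family to its discrepancy. Nikolov, Talwar and Zhang (2013) and Nikolov (2015) are nearly optimal for every family and dataset size, but for the error averaged over queries. We need the corresponding bound for the worst query, which those works leave open, and prove it as Lemma 5.

Several ingredients are borrowed. The duality and determinant calculations follow Matoušek, Nikolov and Talwar (2020). The reweighting is in the style of Chazelle and Welzl (1989), and its privacy analysis adapts the private set cover argument of Gupta et al. (2010). Lemma 4 is a variant of relative-error query release (Ghazi et al., 2025). We prove it by combining multiplicative weights (Hardt, Ligett and McSherry, 2012) with individual privacy budgets (Feldman and Zrnic, 2021). Foscari, Tullii and Perchet (2026) combine two unbiased channels that are accurate at complementary scales, and obtain a geometric-mean rate on a one-dimensional bid grid. Our splits serve that purpose for a general matrix.

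The interactive lower bound uses Fisher information arguments of Barnes, Chen and Özgür (2020) and Cai, Chakraborty and Vuursteen (2024), together with the entropic form of the van Trees inequality (see Aras et al., 2019).

### 1.3. Technical challenges

The right features depend on the unknown distribution. The curator must find them from far fewer records than there are points in the domain, and must publish them without violating privacy. Our search takes up to about $\varepsilon m$ private steps, so ordinary composition would lose a polynomial factor. We arrange that each possible record has only a logarithmic total influence on these steps.

The unexplained part of a query has small variance but need not have small range. Mechanisms calibrated to the range would erase the gain, so its release must adapt to the variance.

Finally, the lower bound must allow the parties to steer one another. We show that their Fisher informations add under any pattern of interaction, and bound each contribution separately.

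**Notation.** For a signed measure $\nu$ and a scalar or vector function $h$, write $\nu h=\sum_x\nu(x)h(x)$. The empirical distribution of a dataset $D$ is $P_D$. The norm $\|\cdot\|$ is Euclidean, and $c,C$ are positive universal constants whose values may change.

## 2. Model Setting

Let $\mathcal X$ be a domain of $N$ points. The *workload* $\mathcal F$ is a family of $k$ real functions on $\mathcal X$, identified with the matrix $(f(x))$. Subtracting a constant from a query does not change the estimation problem. We therefore fix $x_0\in\mathcal X$ and normalize so that $f(x_0)=0$ for all $f$. We assume the resulting matrix is nonzero.

> **Hybrid query release**
> 1. The curator receives a dataset $D$ of $m$ records, and user $l\le n$ receives a record $Y_l$. All records are independent draws from an unknown distribution $P$.
> 2. For finitely many rounds, the parties write on a public board. The board determines who writes next. Each message depends on the board and on the writer's own data and coins.
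> 3. Answers $(\hat a_f)_{f\in\mathcal F}$ are computed from the transcript $Z$.

Privacy requires $\Pr(Z\in E)\le e^\varepsilon\Pr(Z'\in E)+\delta$ for every event $E$, where $Z$ and $Z'$ are the transcripts on any two inputs that differ in one of the curator's records. For a change in a user's record, the same inequality must hold with $\delta=0$. The minimax risk is
$$
R(m,n)=\inf_{\text{protocols}}\ \sup_P\ \mathbb E\max_{f\in\mathcal F}|\hat a_f-Pf| .
$$

A protocol is *one-round* if the curator writes, then all users report simultaneously, and then the curator may write again. Let $R_1(m,n)\ge R(m,n)$ be the minimax risk of these protocols. Throughout,
$$
m\ge2,\qquad 1/m\le\varepsilon\le1,\qquad 0<\delta\le\varepsilon/m,\qquad L=\ln(8kN/\delta).
$$
In particular, $\ln m\le L$.

### 2.1. Impact of a small curator

A *split* consists of Euclidean vectors $(u_f)_{f\in\mathcal F}$ and $(v_x)_{x\in\mathcal X}$ with $\|v_x\|\le1$. Its residuals are $r_f(x)=f(x)-\langle u_f,v_x\rangle$, so that
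$$
Pf=\langle u_f,Pv\rangle+Pr_f .
$$
The users can estimate the first term with error about $\|u_f\|/(\varepsilon\sqrt n)$. Without a curator, the second term is a bias. With a curator it can be estimated, at a cost governed by the variance and the range of $r_f$. This leads to the quantity
$$
\Phi(s,t)=\sup_Q\ \min_{\text{splits}}\ \max_f\ \max\Big\{\frac{\|u_f\|}{\sqrt t},\ \sqrt{\frac{Qr_f^2}{s}},\ \frac{\|r_f\|_\infty}{s}\Big\},
$$
where $Q$ ranges over distributions on $\mathcal X$. The minimum exists because a split is described by its Gram matrix and the sublevel sets are compact. At $s=1$ the middle term is redundant, and we recover the trade-off of the purely local model.

Call $\mathcal F$ *$(g,b,s)$-splittable* if, for every distribution $Q$, some split satisfies
$$
\|u_f\|\le g,\qquad\|r_f\|_\infty\le b,\qquad Qr_f^2\le b^2/s\qquad\text{for all }f .
$$
By definition, $\mathcal F$ is $(\Phi\sqrt t,\Phi s,s)$-splittable for $\Phi=\Phi(s,t)$. Small subdeterminants also guarantee good splits.

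**Lemma 1.** *For every real $s\ge1$, the workload is $(g,2g,s)$-splittable with $g=5e(1+\ln s)\Delta(s)$.*

The proof is in Appendix A. Only submatrices of order at most $s$ enter the bound, however large the domain is.

## 3. Upper bound

### 3.1. Private reweighting

Consider an adaptive sequence of exponential mechanisms (McSherry and Talwar, 2007). In each round, the earlier selections determine a finite list of candidates $(h,o)$, with $h:\mathcal X\to[-1,1]$ and $o\in\mathbb R$. A candidate has *score* $P_Dh-o$ and is selected with probability proportional to $\exp(\eta m\cdot\text{score})$. Let $h_t$ be the function selected in round $t$.

**Lemma 2.** *Suppose that $\sum_th_t(x)^2\le\Lambda$ for every $x$ and every possible run, where $\Lambda\ge1$. With $\eta=\varepsilon/(8\Lambda+8\ln(1/\delta))$, the sequence of selections is $(\varepsilon,\delta)$-private. In a round with $K$ candidates, the conditional expectation of the selected score is within $(\ln K)/(\eta m)$ of the best score.*

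The privacy cost does not depend on the number of rounds. We use this first to fit a split to the data, and then to release its residuals.

**Lemma 3.** *Let $\mathcal F$ be $(g,b,s)$-splittable, with $s\ge1$. There is an $(\varepsilon,\delta)$-private algorithm that, on any dataset $D$ of size $m$, outputs a split with $\|u_f\|\le g$, $\|r_f\|_\infty\le b$ and*
$$
\mathbb E\max_fP_Dr_f^2\le Cb^2\Big(\frac Ls+\frac{L^2}{\varepsilon m}\Big).
$$
*If $D\sim P^m$, the same bound holds for $\mathbb E\max_fPr_f^2$.*

**Lemma 4.** *For any $k$ functions $h:\mathcal X\to[-1,1]$, there is an $(\varepsilon,\delta)$-private algorithm that, on any dataset $D$ of size $m$, outputs numbers $c_h$ with*
$$
\mathbb E\max_h|c_h-P_Dh|\le C\Big(L^2\max_hP_Dh^2+\frac{L^4}{\varepsilon m}\Big).
$$

Together with Lemma 1, these let the curator release its own empirical averages.

**Lemma 5.** *There is an $(\varepsilon,\delta)$-private algorithm that, on any dataset $D$ of size $m$, outputs numbers $\tilde a_f$ with*
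$$
\mathbb E\max_f|\tilde a_f-P_Df|\le CL^5\,\frac{\Delta(\varepsilon m)}{\varepsilon m}.
$$

### 3.2. Overview of the algorithm

> **Split protocol**
> 1. The curator divides its records into halves $D_1$ and $D_2$.
> 2. Using $D_1$, it chooses a split by Lemma 3 and publishes it.
> 3. Using $D_2$, it publishes private estimates $c_f$ of $P_{D_2}r_f$.
> 4. Each user $l$ publishes a locally private unbiased estimate of $v_{Y_l}$. Let $\hat v$ be their average.
> 5. The answers are $\hat a_f=\langle u_f,\hat v\rangle+c_f$.

There are two tunings. The first takes $s=\varepsilon m$ and performs step 3 by Lemma 4. The second takes $s=J$, which balances the users' noise against the curator's sampling error. It sets $c_f=\tilde a_f-\langle u_f,\tilde v\rangle$, where $\tilde a_f$ comes from Lemma 5 and $\tilde v$ is $P_{D_2}v$ with Gaussian noise added. In this form, the users supply a control variate for the curator's answers.

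**Theorem 1 (Upper bound).**

*(a) For every $n\ge1$, $\ R_1(m,n)\le CL^4\,\Phi(\varepsilon m,\varepsilon^2n)$.*

*(b) For $0\le n\le m^2$, $\ R_1(m,n)\le CL^5\,\Psi$, with $\Psi$ as in (1).*

The theorem and Lemmas 2–5 are proved in Appendix B.

## 4. Lower Bound

Both parts of Theorem 1 have converses that lose no logarithmic factor.

**Theorem 2 (Lower bound).**

*(a) For every $n\ge1$, $\ R_1(m,n)\ge\Phi(m,\varepsilon^2n)/200$.*

*(b) For $0\le n\le m^2$, $\ R(m,n)\ge c\,\Psi$.*

*Sketch of proof.* Appendix C gives the full argument. For (a), the users' channels define vectors $v_x$. If some query has no good split over these vectors, duality produces two distributions that disagree on that query and that neither group can tell apart.

For (b), we put unknown masses of order $1/i$ on the columns of an $i\times i$ submatrix $B$. Per coordinate, the prior has Fisher information of order $i^2$. The users add $O(\varepsilon^2n)$, and the curator adds $O(\min\{im,\varepsilon^2m^2\})$. An entropy comparison bounds the error from below by a constant times $|\det B|^{1/i}$, divided by the square root of this total. The ranges $i\le J$ and $i\le\varepsilon m$ give the two terms of $\Psi$.

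**Corollary 3.** *If $m\ge\sqrt n$, then $c\Psi\le R(m,n)\le R_1(m,n)\le CL^5\Psi$. For every $n\ge1$,*
$$
c\,\Phi(m,\varepsilon^2n)\le R_1(m,n)\le CL^4\varepsilon^{-1}\Phi(m,\varepsilon^2n).
$$

The last inequality uses $\Phi(\varepsilon s,t)\le\Phi(s,t)/\varepsilon$.

**Corollary 4 (Halfspaces).** *Fix $d\ge2$, and let $\varepsilon=1$ and $\delta=n^{-2}$. Let $\mathcal X$ consist of a cubic grid in $\mathbb R^d$ with between $n$ and $\mathrm{poly}(n)$ points, together with a null record $x_0$. Let $\mathcal F$ consist of the indicators of halfspaces on the grid. For $\sqrt n\le m\le n$,*
$$
R(m,n)=\widetilde\Theta\big(m^{-\frac{d-1}{2d}}\,n^{-\frac1{2d}}\big).
$$
*The curator alone has risk $\Omega(m^{-1/2})$. The users alone, even with full interaction, have risk $\widetilde\Omega(n^{-(d+1)/(4d)})$.*

For example, in the plane with $m=n^{3/4}$, each group alone has risk $\widetilde\Omega(n^{-3/8})$. Together they achieve $\widetilde\Theta(n^{-7/16})$.

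## 5. Conclusion

Once the curator holds $\sqrt n$ records, subdeterminants determine the risk of hybrid query release up to polylogarithmic factors, and one round of local reports suffices. For smaller curators, our characterization is limited to one-round protocols and leaves a gap of at most $1/\varepsilon$ beyond the logarithms. We do not determine the value of further interaction in that range. Our logarithmic factors include $\ln k$ and $\ln N$, so the bounds are sharpest when the workload and the domain have at most quasi-polynomial size.

## Appendix A. Proofs of Section 2

### A.1. Proof of Lemma 1

Put $j=\lfloor s\rfloor$, $\Delta=\Delta(s)$, $G=e(1+\ln s)\Delta$ and $\mu=e\Delta^2/j$.

*Singular values.* Let $\omega$ and $Q'$ be distributions on $\mathcal F$ and $\mathcal X$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of the matrix
$$
M=\big(\sqrt{\omega_f}\,f(x)\sqrt{Q'(x)}\big)_{f,x}.
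$$
Let $E_i$ be the $i$-th elementary symmetric polynomial in the numbers $\sigma_l^2$. By the Cauchy–Binet formula, $E_i$ is the sum of the squared $i\times i$ minors of $M$. The $i$-th elementary symmetric polynomial of a probability vector is at most $1/i!$. Hence
$$
E_i\le\Delta^{2i}/(i!)^2\qquad(i\le j).
$$
Since $\sigma_i^{2i}\le E_i$ and $i!\ge(i/e)^i$, we get $\sigma_i\le e\Delta/i$ for $i\le j$.

Next, $j!E_j$ is a sum over ordered $j$-tuples of distinct indices. Summing out one index at a time, with at most $j-1$ values excluded, gives $j!E_j\ge(\sum_{l\ge j}\sigma_l^2)^j$. Therefore
$$
\sum_{l\le j}\sigma_l\le G,\qquad\sum_{l>j}\sigma_l^2\le\mu. \tag{2}
$$

*Duality.* Fix $Q$. For arbitrary vectors $(u_f),(v_x)$ and distributions $\omega,\rho$, define
$$
F=\sum_f\omega_f\Big(\frac{\|u_f\|^2}{G^2}+\frac{Qr_f^2}{\mu}\Big)+\sum_x\rho(x)\|v_x\|^2 .
$$
This function is continuous and convex in the Gram matrix of the vectors, and affine in $(\omega,\rho)$.

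Given $(\omega,\rho)$, take $Q'=(Q+\rho)/2$ and write the singular value decomposition as $M=\sum_l\sigma_la_lb_l^\top$. Set
$$
u_f=\sqrt{G/\omega_f}\,\big(\sqrt{\sigma_l}\,a_l(f)\big)_{l\le j},\qquad v_x=\frac{\big(\sqrt{\sigma_l}\,b_l(x)\big)_{l\le j}}{\sqrt{G\,Q'(x)}},
$$
using the zero vector when the weight is zero. By (2),
$$
\sum_f\omega_f\|u_f\|^2\le G^2,\qquad\sum_f\omega_fQ'r_f^2\le\mu,\qquad\sum_xQ'(x)\|v_x\|^2\le1 .
$$
Since $Q,\rho\le2Q'$, these vectors have $F\le5$.

Sion's minimax theorem now gives $\inf\max_{\omega,\rho}F\le5$, with the infimum over Gram matrices. It is attained because the sublevel sets are compact. So one choice of vectors satisfies $\|u_f\|^2\le5G^2$, $\|v_x\|^2\le5$ and $Qr_f^2\le5\mu$ for all $f$ and $x$.

Divide each $v_x$ by $\sqrt5$ and multiply each $u_f$ by $\sqrt5$. The result is a split with $\|u_f\|\le5G=g$. Its residuals satisfy $\|r_f\|_\infty\le\Delta(1)+g\le2g$ and $Qr_f^2\le10e\Delta^2/s\le(2g)^2/s$. ∎

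## Appendix B. Proofs of Section 3

We use three standard estimates. In each, a split with $\|u_f\|\le g$ and $\|r_f\|_\infty\le b$ is fixed.

*Local reports.* This is a version of the randomizer of Duchi, Jordan and Wainwright (2018). Let $\kappa=\tanh(\varepsilon/2)$. A user with record $y$ draws a standard Gaussian vector $\gamma$ and then a sign $\sigma$ with mean $\kappa\|v_y\|\operatorname{sign}\langle\gamma,v_y\rangle$. She reports $\sqrt{\pi/2}\,\sigma\gamma/\kappa$.

The report is $\varepsilon$-private because $(1+\kappa)/(1-\kappa)=e^\varepsilon$, and its mean is $v_y$. Its inner product with $u_f$ has absolute value $\sqrt{\pi/2}\,|\langle u_f,\gamma\rangle|/\kappa$, so it is sub-Gaussian with scale $Cg/\varepsilon$. Thus
$$
\mathbb E\max_f|\langle u_f,\hat v-Pv\rangle|\le\frac{Cg\sqrt L}{\varepsilon\sqrt n}. \tag{3}
$$

*Gaussian mechanism.* The vector $P_Dv$ has sensitivity at most $2/m$. Adding independent Gaussian noise of standard deviation $C\sqrt L/(\varepsilon m)$ to each coordinate is $(\varepsilon,\delta)$-private (Dwork and Roth, 2014). The result $\tilde v$ satisfies
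$$
\mathbb E\max_f|\langle u_f,\tilde v-P_Dv\rangle|\le\frac{CgL}{\varepsilon m}. \tag{4}
$$

*Sampling.* If $D\sim P^m$ and $V=\max_fPr_f^2$, Bernstein's inequality and a union bound give
$$
\mathbb E\max_f|(P_D-P)r_f|\le C\Big(\sqrt{\frac{LV}m}+\frac{bL}m\Big),\qquad\mathbb E\max_fP_Dr_f^2\le2V+\frac{Cb^2L}m. \tag{5}
$$

Running any of our subroutines on half of the records, or with a constant fraction of the privacy budget, changes only the constants in its guarantee.

### B.1. Proof of Theorem 1

The split protocol is one-round. It is private because each record enters only one of steps 2, 3 and 4, and that step is private given the earlier messages. Its error decomposes as
$$
\hat a_f-Pf=\langle u_f,\hat v-Pv\rangle+(P_{D_2}-P)r_f+(c_f-P_{D_2}r_f). \tag{6}
$$

Suppose $\mathcal F$ is $(g,b,s)$-splittable with $1\le s\le\varepsilon m$. Lemma 3 gives $\mathbb E\max_fPr_f^2\le Cb^2L^2/s$. The split is independent of $D_2$ and of the users' records. By (3), (5) and Jensen's inequality, the first two terms of (6) contribute at most
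$$
C\Big(\frac{g\sqrt L}{\varepsilon\sqrt n}+\frac{bL^{3/2}}{\sqrt{sm}}\Big) \tag{7}
$$
to the risk.

*(a)* Write $\Phi=\Phi(\varepsilon m,\varepsilon^2n)$, and take $s=\varepsilon m$, $g=\Phi\varepsilon\sqrt n$ and $b=\Phi\varepsilon m$. Then (7) is at most $CL^{3/2}\Phi$.

In step 3, apply Lemma 4 to the functions $r_f/b$ and multiply the outputs by $b$. By (5), $\mathbb E\max_fP_{D_2}(r_f/b)^2\le CL^2/(\varepsilon m)$. So the third term of (6) contributes at most $CbL^4/(\varepsilon m)=CL^4\Phi$.

*(b)* Suppose first that $\varepsilon^2n\le m$, so that $J=1$. The curator publishes the answers of Lemma 5 and the users stay silent. By Hoeffding's inequality, the expected maximal sampling error is at most $C\Delta(1)\sqrt{L/m}$, and the claim follows.

Otherwise $Jm=\varepsilon^2n$, and $n\le m^2$ gives $J\le\varepsilon m$. Apply Lemma 1 with $s=J$, so that $b=2g\le CL\Delta(J)$. Then (7) is at most $CL^{5/2}\Delta(J)/\sqrt{Jm}$.

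Take $c_f=\tilde a_f-\langle u_f,\tilde v\rangle$, computing each term from $D_2$ with half of the privacy budget. By Lemma 5 and (4), the third term of (6) contributes at most
$$
\frac{CL^5\Delta(\varepsilon m)+CL^2\Delta(J)}{\varepsilon m}\le\frac{CL^5\Delta(\varepsilon m)}{\varepsilon m}.\qquad∎
$$

### B.2. Proofs of the auxiliary lemmas

#### B.2.1. Proof of Lemma 2

Let $D'$ be obtained from $D$ by replacing $x$ with $x'$. For a candidate with function $h$, put $\xi=h(x)-h(x')$ and $z=\xi/8\in[-1/4,1/4]$. A subscript $t$ refers to the candidate selected in round $t$. Let $\mathbb E_t$ denote expectation over that selection under $D$, given the past.

The log-likelihood ratio of round $t$ between $D$ and $D'$ is
$$
\ell_t=\eta\xi_t+\ln\mathbb E_te^{-\eta\xi}.
$$
Let $\lambda=1/(8\eta)\ge1$. Jensen's inequality gives $e^{\lambda\ell_t}\le e^{z_t}\,\mathbb E_te^{-z}$.

For $|z|\le1/4$,
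$$
e^{-z}\le1-(z-z^2),\qquad e^{z-3z^2}\le1+(z-z^2).
$$
The second inequality follows from $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. With $a=\mathbb E_t(z-z^2)$, we obtain
$$
\mathbb E_te^{\lambda\ell_t-3z_t^2}\le(1+a)(1-a)\le1 .
$$

On every run, $\sum_tz_t^2\le\Lambda/16$. Iterating the last display therefore gives $\mathbb E\exp(\lambda\sum_t\ell_t)\le e^\Lambda$. By Markov's inequality,
$$
\Pr\Big(\sum_t\ell_t>\varepsilon\Big)\le e^{\Lambda-\lambda\varepsilon}=\delta,
$$
which implies $(\varepsilon,\delta)$-privacy.

Finally, $\eta m$ times the expected score equals $\ln\sum e^{\eta m\cdot\text{score}}$ minus the entropy of the selection. The first term is at least $\eta m$ times the best score, and the entropy is at most $\ln K$. ∎

#### B.2.2. Proof of Lemma 3

Start with weights $w_1\equiv1$ on $\mathcal X$ and run $T=\lceil s\rceil$ rounds. In round $t$:

1. Let $Q_t\propto w_t$. By a fixed rule, take a split that meets the $(g,b,s)$ conditions for $Q_t$, and call its residuals $r_{t,f}$.
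2. Select $h_t$ from the $k$ functions $r_{t,f}^2/b^2$, with offsets zero.
3. Set $w_{t+1}=w_t(1+h_t)$.

Output the split of a uniformly random round.

Whatever is selected, $0\le h_t\le1$ and $Q_th_t\le1/s$. So for every $x$,
$$
2^{\sum_th_t(x)}\le w_{T+1}(x)\le\sum_yw_{T+1}(y)\le N(1+1/s)^T\le e^2N .
$$
Thus $\sum_th_t(x)^2\le\sum_th_t(x)\le\Lambda:=\log_2(e^2N)$, and Lemma 2 gives privacy with $\eta\ge c\varepsilon/L$.

Averaging the same inequality over $D$ gives $\sum_tP_Dh_t\le\Lambda$. By the last part of Lemma 2, the output satisfies
$$
\mathbb E\max_fP_Dr_f^2/b^2\le\frac\Lambda T+\frac{\ln k}{\eta m}.
$$
This is the first claim.

The second claim is the usual stability argument (Bassily et al., 2016). Among the output functions $r_f^2/b^2$, let $h^*$ maximize $Ph^*$. For fixed $P$, it is a private function of $D=(X_1,\dots,X_m)$. Replacing $X_a$ in the input by an independent copy makes the output independent of $X_a$ and leaves its law unchanged. Privacy then gives
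$$
\mathbb E\,Ph^*\le e^\varepsilon\,\mathbb E\,h^*(X_a)+\delta .
$$
Average over $a$, and use the first claim and $\delta\le1/m$. ∎

#### B.2.3. Proof of Lemma 4

*Algorithm.* Let $V=\max_hP_Dh^2$. First release
$$
\hat V=\max\Big\{\frac1m,\ V+\frac{2\ln m}{\varepsilon m}+\mathrm{Laplace}\Big(\frac2{\varepsilon m}\Big)\Big\}.
$$
This step is $(\varepsilon/2)$-private. Moreover, $\Pr(\hat V<V)\le1/m$ and $\mathbb E\hat V\le V+CL/(\varepsilon m)$.

Run phases $i=0,1,\dots$ while $p_i:=2^{-i}>\hat V$. There are at most $K=\lceil\log_2(2m)\rceil$ phases. Phase $i$ has a public function $\psi_i:\mathcal X\to[0,1]$, with $\psi_0\equiv1$, and works with the measure $\nu(x)=\psi_i(x)P_D(x)$. It starts from the measure $\mu_1\equiv p_i/N$ and runs $T=\lceil p_i/\hat V\rceil\le2p_i/\hat V$ rounds. In round $t$:

1. Let $\mathcal X_t=\{x:\sum_{t'<t}\phi_{t'}(x)^2<4\}$, where the sum is over the earlier rounds of this phase.
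2. Select $\phi_t$ from the $3k$ functions $h\mathbf 1_{\mathcal X_t}$, $-h\mathbf 1_{\mathcal X_t}$ and $-h^2\mathbf 1_{\mathcal X_t}$, giving $\phi$ the score $\nu\phi-\mu_t(e^\phi-1)$.
3. Set $\mu_{t+1}(x)=\mu_t(x)e^{\phi_t(x)}$.

At the end of the phase, put
$$
c_h^{(i)}=\frac1T\sum_t\mu_t(h\mathbf 1_{\mathcal X_t}),\qquad\psi_{i+1}=\psi_i\Big(1-\frac1T\sum_t\mathbf 1_{\mathcal X_t}\Big).
$$
The output $c_h$ is $\sum_ic_h^{(i)}$, clipped to $[-1,1]$.

*Privacy.* The score of $\phi$ is $P_D(\psi_i\phi)$ minus a public offset. By the definition of $\mathcal X_t$, every run has $\sum_t\phi_t(x)^2\le5$. Apply Lemma 2 to each phase with budget $(\varepsilon/(2K),\delta/K)$, and use basic composition. In every round, the expected shortfall from the best score is then at most $CL^3/(\varepsilon m)$.

*Remaining mass.* The event $\hat V<V$ contributes at most $2/m$ to the expected error. So condition on a value $\hat V\ge V$.

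The function $\psi_{i+1}$ vanishes on $\mathcal X_T$. Since $P_D\phi_t^2\le\hat V$, Markov's inequality gives
$$
P_D\psi_{i+1}\le P_D(\mathcal X\setminus\mathcal X_T)\le T\hat V/4\le p_{i+1}.
$$
Hence $\nu$ has mass at most $p_i$ in phase $i$. The function $\psi$ left after the last phase satisfies $P_D\psi\le\hat V$.

*Error in one phase.* The selected scores telescope to
$$
\sum_x\Big(\nu(x)\ln\frac{\mu_{T+1}(x)}{\mu_1(x)}-\mu_{T+1}(x)\Big)+p_i .
$$
As a function of $\mu_{T+1}(x)$, each summand is largest at $\nu(x)$. Since $\nu(x)\le p_i$, the summand is at most $\nu(x)\ln N$. The total is thus at most $p_i(1+\ln N)$. Writing $M_t$ for the best score in round $t$, we get
$$
\mathbb E\,\frac1T\sum_tM_t\le\hat V(1+\ln N)+\frac{CL^3}{\varepsilon m}. \tag{8}
$$

Fix $h$ and let $\bar h=h\mathbf 1_{\mathcal X_t}$. The candidate $-\bar h^2$ and the inequality $1-e^{-y}\ge y/2$ on $[0,1]$ give $\mu_t\bar h^2\le2(M_t+\hat V)$. The candidates $\pm\bar h$ and the inequality $e^y-1\le y+y^2$ on $[-1,1]$ then give
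$$
|(\nu-\mu_t)\bar h|\le M_t+\mu_t\bar h^2\le3M_t+2\hat V .
$$
This holds for all $h$ at once. Averaging over $t$ and using (8),
$$
\mathbb E\max_h\big|c_h^{(i)}-P_D\big((\psi_i-\psi_{i+1})h\big)\big|\le C\Big(L\hat V+\frac{L^3}{\varepsilon m}\Big).
$$
Sum over at most $K\le CL$ phases, add the remaining mass $\hat V$, and take the expectation over $\hat V$. ∎

#### B.2.4. Proof of Lemma 5

Apply Lemma 1 with $s=\varepsilon m$, so that $b=2g\le CL\Delta(\varepsilon m)$. Run three steps on $D$, each with a third of the privacy budget:

1. Choose a split by Lemma 3.
2. Release $\tilde v$ by the Gaussian mechanism.
3. Apply Lemma 4 to the functions $r_f/b$, obtaining numbers $c'_f$.

Output $\tilde a_f=\langle u_f,\tilde v\rangle+bc'_f$. Lemma 3 gives $\mathbb E\max_fP_D(r_f/b)^2\le CL^2/(\varepsilon m)$. By (4) and Lemma 4, the expected error is at most $C(gL+bL^4)/(\varepsilon m)$. ∎

## Appendix C. Proofs of Section 4

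### C.1. Proof of Theorem 2(a)

Fix a one-round protocol with risk $\alpha$ and a distribution $Q$. We construct a split whose cost in the definition of $\Phi(m,\varepsilon^2n)$ is at most $200\alpha$.

*The vectors $v_x$.* Let $P_0$ be the equal mixture of $Q$ and the point mass at $x_0$. Let $M$ be the curator's first message when $D\sim P_0^m$. Write $q_l(\cdot\mid x,M)$ for the density of user $l$'s report. For $\zeta\sim q_l(\cdot\mid x_0,M)$, define
$$
\rho_{l,x}=\frac{q_l(\zeta\mid x,M)}{q_l(\zeta\mid x_0,M)}-1 .
$$
Privacy gives $|\rho_{l,x}|\le e^\varepsilon-1\le2\varepsilon$. Choose vectors with
$$
\langle v_x,v_{x'}\rangle=\frac1{4\varepsilon^2n}\sum_l\mathbb E[\rho_{l,x}\rho_{l,x'}].
$$
Then $\|v_x\|\le1$ and $v_{x_0}=0$.

Keep $D\sim P_0^m$, and compare the experiments in which the users' records come from $P$ and from $P'$. Given $M$, the reports are independent, and their densities are at least $e^{-\varepsilon}q_l(\cdot\mid x_0,M)$. Bounding each Kullback–Leibler divergence by the $\chi^2$ divergence shows that the two transcript laws satisfy
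$$
\mathrm{KL}\le4e\,\varepsilon^2n\,\|Pv-P'v\|^2. \tag{9}
$$

*A dual measure.* Let $\mathcal U$ be the set of functions $x\mapsto\langle u,v_x\rangle+r(x)$ with $\|u\|\le\varepsilon\sqrt n$, $Qr^2\le m$ and $\|r\|_\infty\le m$. It is the unit ball of a norm on $\mathbb R^{\mathcal X}$. Fix $f$ and let $\beta$ be its norm. It suffices to show $\beta\le200\alpha$.

By duality, there is a signed measure $\nu$ with $\nu f=\beta$ and $\nu h\le1$ for all $h\in\mathcal U$. In particular, $\|\nu v\|\le1/(\varepsilon\sqrt n)$. We claim that
$$
\tau:=\sum_x\min\Big\{|\nu(x)|,\frac{\nu(x)^2}{Q(x)}\Big\}\le\frac1m,
$$
where division by zero is read as $+\infty$. Indeed, the function $\sigma=\operatorname{sign}(\nu)\min\{1,|\nu|/Q\}$ satisfies $\nu\sigma=\tau$ and $Q\sigma^2\le\tau$. If $\tau>1/m$, then $r=\sqrt{m/\tau}\,\sigma$ lies in $\mathcal U$ and has $\nu r=\sqrt{m\tau}>1$, a contradiction.

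Separating the points with $|\nu|>Q$ and applying Cauchy–Schwarz to the others gives $\sum_x|\nu(x)|\le\tau+\sqrt\tau\le2/\sqrt m$.

*Two distributions.* Let $\kappa=1/50$, and let $\nu_+,\nu_-$ be the positive and negative parts of $\nu$. For $x\ne x_0$, put
$$
P^\pm(x)=Q(x)/2+\kappa\,\nu_\pm(x),
$$
and place the remaining mass at $x_0$. Since $f$ and $v$ vanish at $x_0$, we have $P^+f-P^-f=\kappa\beta$ and $P^+v-P^-v=\kappa\,\nu v$.

Use $(\sqrt{a+b}-\sqrt a)^2\le\min\{b,b^2/(4a)\}$ away from $x_0$, and $P_0(x_0)\ge1/2$ at $x_0$. This gives
$$
\sum_x\Big(\sqrt{P^\pm(x)}-\sqrt{P_0(x)}\Big)^2\le\kappa\tau+\frac{8\kappa^2}m\le\frac{2\kappa}m .
$$
So drawing the curator's records from $P_0$ instead of $P^\pm$ changes the transcript law by at most $\sqrt{2\kappa}$ in total variation. After this replacement, (9) and Pinsker's inequality put the two transcript laws within $3\kappa$ of each other.

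The original transcript laws under $P^+$ and $P^-$ are therefore within $2\sqrt{2\kappa}+3\kappa<1/2$. Le Cam's two-point bound gives $\alpha\ge\kappa\beta/4=\beta/200$. ∎

### C.2. Proof of Theorem 2(b)

Fix any protocol with risk $\alpha$. Let $B$ be a nonsingular $i\times i$ submatrix of the workload, with $i\le\varepsilon m$. Its columns $y_1,\dots,y_i$ differ from $x_0$. We prove that
$$
\alpha\ge\frac{c\,|\det B|^{1/i}}{\sqrt{i^2+\varepsilon^2n+\min\{im,\varepsilon^2m^2\}}}. \tag{10}
$$

This implies the theorem. Since $n\le m^2$, the expression under the root is at most $3\varepsilon^2m^2$, which gives $\alpha\ge c\Delta(\varepsilon m)/(\varepsilon m)$. Also $J\le\varepsilon m$, and for $i\le J$ the expression is at most $3Jm$. This gives $\alpha\ge c\Delta(J)/\sqrt{Jm}$.

*The family.* For $\theta\in[\frac1{4i},\frac1{2i}]^i$, let $P_\theta(y_a)=\theta_a$, and put the remaining mass, at least $1/2$, on $x_0$. The queries in the rows of $B$ have expectations $B\theta$. The score $S(x)=\nabla_\theta\ln P_\theta(x)$ has mean zero and satisfies
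$$
\|S(x)\|\le4i,\qquad P_\theta[SS^\top]=\operatorname{diag}(1/\theta_a)+\frac{\mathbf 1\mathbf 1^\top}{P_\theta(x_0)}\preceq6i\,I. \tag{11}
$$

*The informations add.* Fix $\theta$, and write $D=(X_1,\dots,X_m)$. Grouping the messages by writer shows that the likelihood of a transcript $z$ has the form
$$
q_0(z\mid D)\prod_{l=1}^nq_l(z\mid Y_l).
$$
Thus $D,Y_1,\dots,Y_n$ are conditionally independent given $Z$. The score of $Z$ is $A_0+A_1+\dots+A_n$, where
$$
A_0=\mathbb E\Big[\sum_aS(X_a)\Bigm|Z\Big],\qquad A_l=\mathbb E[S(Y_l)\mid Z].
$$
By conditional independence, $\mathbb E\langle A_l,A_{l'}\rangle=\mathbb E\langle S(Y_l),S(Y_{l'})\rangle=0$ for distinct users. In the same way, $\mathbb E\langle A_0,A_l\rangle=0$. The trace of the Fisher information of $Z$ is therefore $\sum_{l=0}^n\mathbb E\|A_l\|^2$.

*The users.* Privacy and the factorization give $q_l(z\mid y)\le e^\varepsilon q_l(z\mid y')$ for almost every transcript that can occur. So the conditional law of $Y_l$ is $(1+\rho)P_\theta$ for some function $\rho$ with $|\rho|\le2\varepsilon$. For any unit vector $w$, (11) gives
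$$
\langle w,A_l\rangle=P_\theta[\rho\,\langle w,S\rangle]\le2\varepsilon\sqrt{6i}.
$$
Hence $\|A_l\|^2\le24\varepsilon^2i$.

*The curator.* Let $H=\mathbb E\|A_0\|^2$. Jensen's inequality and (11) give $H\le6mi^2$.

For a second bound, write $H=\sum_a\mathbb EG_a$, where $G_a=\langle A_0(Z),S(X_a)\rangle$. Let $Z'$ be the transcript obtained when $X_a$ is replaced by an independent copy, and put $G_a'=\langle A_0(Z'),S(X_a)\rangle$. By (11) and the independence of $Z'$ and $X_a$,
$$
\mathbb EG'_a=0,\qquad\mathbb E|G'_a|\le\sqrt{6iH},\qquad|G_a|,|G'_a|\le16mi^2 .
$$
Condition on all the records and apply the privacy inequality to the positive and negative parts separately. This yields
$$
\mathbb EG_a\le(e^\varepsilon-1)\,\mathbb E|G_a'|+32\delta mi^2 .
$$
Summing over $a$ gives $H\le2\varepsilon m\sqrt{6iH}+32\delta m^2i^2$. Since $\delta i\le\varepsilon^2$, it follows that
$$
H\le24\varepsilon^2m^2i+64\delta m^2i^2\le88\,\varepsilon^2m^2i .
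$$

*From information to error.* Give the coordinates of $\theta$ independent priors with density proportional to $\sin^2(4\pi i\theta_a)$ on $[\frac1{4i},\frac1{2i}]$. Each has Fisher information $64\pi^2i^2$. The gradient of the log posterior is the sum of the prior score and the score of $Z$, and these are uncorrelated. Its expected squared norm $\mathcal I$ thus satisfies
$$
\mathcal I\le Ci\big(i^2+\varepsilon^2n+\min\{im,\varepsilon^2m^2\}\big). \tag{12}
$$

Stam's inequality (see Dembo, Cover and Thomas, 1991) states that a compactly supported density $p$ on $\mathbb R^i$ with $\sqrt p$ Lipschitz has differential entropy
$$
\operatorname{ent}(p)\ge\frac i2\ln\frac{2\pi e\,i}{\int\|\nabla\ln p\|^2\,p}.
$$
It applies to almost every posterior, because the likelihood of a transcript is a polynomial in $\theta$ that is positive on the parameter cube. Jensen's inequality and a linear change of variables give
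$$
\operatorname{ent}(B\theta\mid Z)\ge\ln|\det B|+\frac i2\ln\frac{2\pi e\,i}{\mathcal I}.
$$

On the other hand, each coordinate of $B\theta$ is estimated from $Z$ with expected absolute error at most $\alpha$. A real random variable with first absolute moment at most $\alpha$ has entropy at most $\ln(2e\alpha)$. By subadditivity, $\operatorname{ent}(B\theta\mid Z)\le i\ln(2e\alpha)$. Comparing the two entropy bounds and using (12) proves (10). ∎

### C.3. Proof of Corollary 4

The discrepancy of a matrix $A$ is $\min_{\chi\in\{\pm1\}^{\text{columns}}}\|A\chi\|_\infty$. Its hereditary discrepancy, $\operatorname{herdisc}(A)$, is the largest discrepancy of a column submatrix. We use four published results.

- Every $i\times i$ matrix $B$ satisfies $|\det B|^{1/i}\le2\operatorname{herdisc}(B)$ (Lovász, Spencer and Vesztergombi, 1986).
- A $k\times j$ zero–one matrix with $j\ge2$ has hereditary discrepancy at most $C\log(kj)\sqrt{\log j}$ times the largest value of $|\det B|^{1/i}$ over its square submatrices (Matoušek, 2013).
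- Any $j$ points in $\mathbb R^d$ have halfspace discrepancy $O_d(j^{1/2-1/(2d)})$ (Matoušek, 1995).
- A cubic grid of $j$ points has halfspace discrepancy $\Omega_d(j^{1/2-1/(2d)})$ (Alexander, 1990).

The first and third results bound $\Delta(s)$ from above. The second and fourth, applied to a subgrid of side $\lfloor s^{1/d}\rfloor$, bound it from below. Together with $\Delta(1)=1$, they give
$$
\Delta(s)=\widetilde\Theta\big(s^{1/2-1/(2d)}\big)\qquad(1\le s\le n).
$$

Here $J=n/m\le m$, so the first term of (1) dominates up to logarithms, and $\Psi=\widetilde\Theta(m^{-1/2}J^{-1/(2d)})$. Since $k\le N^{O(d)}$, we have $L=O_d(\log n)$. Corollary 3 gives the stated rate.

For the curator alone, apply Theorem 2(b) with no users. A protocol for the users alone is a hybrid protocol with a silent curator of size $\lceil\sqrt n\rceil$. Its risk is therefore at least $R(\lceil\sqrt n\rceil,n)=\widetilde\Omega(n^{-(d+1)/(4d)})$. ∎
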